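# Agnostically learning polynomial threshold functions with queries: dimension reduction without relevant directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of polynomial threshold functions. Points come from the standard Gaussian distribution on $\mathbb R^d$, their labels are arbitrary, and the learner may ask for the label of any point. It must output a classifier whose error is within $\epsilon$ of that of the best function $\operatorname{sign}p(x)$ with $p$ of degree at most $k$. Polynomial regression does this in time $d^{\mathrm{poly}(k/\epsilon)}$. Diakonikolas et al. [DKKTZ] showed that queries remove $\epsilon$ from the exponent of $d$ when the target depends on only a few directions, as a halfspace does.

We remove it for every degree, with an algorithm that runs in time $d^{O(k)}2^{\mathrm{poly}(k/\epsilon)}$. A bound of the same kind holds on the Boolean cube. For degree two under the Gaussian we go further, and bound the time by $d^{O(1)}2^{\mathrm{polylog}(1/\epsilon)}$.

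Our approach estimates higher derivatives of a smoothed label function from single queries. These derivatives identify a small set of polynomial features, even when no direction of the input stands out. For degree two, the features drive a descent procedure that cancels the oscillation of the target one scale at a time.

## 1 Introduction

The problem of fitting a classifier $\operatorname{sign}p(x)$, with $p$ of degree $k$, to labeled Gaussian data has three standard versions.

1. **Clean labels.** Some polynomial classifies every point correctly. Linear programming reaches error $\epsilon$ in time $\mathrm{poly}(d^k/\epsilon)$.

2. **Arbitrary labels, random examples.** The goal is error $\mathrm{opt}+\epsilon$, where opt is the error of the best polynomial. Regression achieves this in time $d^{O(k^2/\epsilon^4)}$ [KKMS, K]. Even for $k=1$, the exponent of $d$ must grow polynomially with $1/\epsilon$, both for statistical query algorithms [DKPZ] and under lattice assumptions [DKR].

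3. **Arbitrary labels, queries.** The goal is the same, but the learner chooses the points to be labeled. For $k=1$, time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$ suffices [DKKTZ]. For $k\ge2$, we know of no earlier algorithm whose exponent of $d$ is independent of $\epsilon$.

This paper is about the third version. As an example, suppose an auditor has temporary access to an anomaly detector and wants a rule that imitates it after the access ends. Nothing is known about how the detector works, but the rule should imitate it as well as the best ellipsoid does. An ellipsoid depends on all $d$ directions, so there is no small subspace to project onto.

### 1.1 Features from one-point estimates

Let $f(x)$ be the expected label at $x$. For a Gaussian vector $Z$, let $\bar f(x)=\mathbf E f((x+Z)/\sqrt2)$. One query gives an unbiased estimate of any derivative of $\bar f$:
$$\nabla^\ell\bar f(x)=\mathbf E\Big[f\Big(\frac{x+Z}{\sqrt2}\Big)H_\ell(Z)\Big],$$
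where $H_\ell$ is the Hermite tensor of order $\ell$.

The algorithm of [DKKTZ] keeps the top principal components of $\nabla\bar f$. These may be useless for a polynomial target. If $f=\operatorname{sign}(x^\top Ax)$ and $A$ has equally many eigenvalues $+1$ and $-1$, the second moment matrix of $\nabla\bar f$ is a multiple of the identity.

We keep instead the top principal components of $(\nabla\bar f,\dots,\nabla^k\bar f)$, and read each one as a polynomial. The chain rule explains why this is enough. Every derivative of a smooth function of $p$, however high its order, is a sum of products of derivatives of $p$, and those have order at most $k$. We show that each factor can be projected onto our components without much changing the correlation with the labels.

### 1.2 Guarantees and outline of the analysis

A query at $x$ returns an independent label in $\{\pm1\}$ with mean $f(x)$, where $f$ is an arbitrary measurable function. The error of a classifier $h$ is $(1-\mathbf E[fh])/2$. The output may not make queries, and it need not be a threshold function.

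Let $\mathcal C_{m,k}$ be the class of all Boolean functions of $m$ threshold functions of degree at most $k$. Under the Gaussian distribution, we reach error $\mathrm{opt}+\epsilon$ for $\mathcal C_{m,k}$ in time
$$d^{O(k)}\cdot 2^{\mathrm{poly}(mk/\epsilon)}.$$
Under the uniform distribution on $\{\pm1\}^d$, we do the same for $\mathcal C_{1,k}$ in time $d^{O(k)}\exp((k/\epsilon)^{O(k^2)})$. For quadratics under the Gaussian, the dependence on $\epsilon$ becomes quasi-polynomial:
$$d^{O(1)}\cdot 2^{\mathrm{poly}(m,\,\log(1/\epsilon))}.$$

The last bound takes several steps. By boosting and Fourier inversion, it is enough to predict, with a small advantage, a function that correlates with a quadratic phase $e^{ip}$. The features of Section 1.1 do this at a cost exponential in a power of the norm of $p$. That norm can be polynomial in $1/\epsilon$, so we must first shrink it.

Multiplying the function by a known phase $e^{ip_0}$ changes the target to $p-p_0$ and leaves the correlation unchanged. We therefore move $p_0$ towards $p$ in small steps. To find a direction, we rescale the target until its norm is polylogarithmic, and use the features there.

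One obstacle is that $p$ need not be identifiable. The constant function has correlation about $\rho^{-1/2}$ with $e^{i\rho(u\cdot x)^2}$ for every unit vector $u$. So we recover the quadratic part of $p$ only up to a matrix of low rank, and then trade that matrix for a linear phase.

### 1.3 Related work

Feldman [F1] showed that queries do not help distribution-free agnostic learning. He, and Gopalan, Kalai and Klivans [GKK], asked whether they help for halfspaces under a fixed distribution. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ] answered this for the Gaussian, and theirs is the closest work to ours. They treat functions of a few linear forms, and Lemma 2 extends their principal component step to higher derivatives. Gradients of a smoothed function were also used for testing in [DMN].

Another line of work keeps random examples and relaxes the error. It obtains $O(\mathrm{opt}^{1-c})+\epsilon$ for polynomial threshold functions [DKKLZ], and $(1+c)\mathrm{opt}+\epsilon$ for functions of halfspaces [DIKM].

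Finding a correlated linear phase with queries goes back to Goldreich and Levin [GL], and quadratic versions are known over finite fields [TW, BC]. Like the quadratic versions, we use Gowers's differencing [G] to turn a quadratic phase into linear ones. We replace their remaining steps by descent over scales.

We borrow several other tools. Lemma 1 is a Gaussian, higher-order form of the one-point identity of Flaxman, Kalai and McMahan [FKM]. Lemma 4 is the agnostic boosting of [KK, F2]. Random contractions, used in Lemma 5, are standard in tensor decomposition [MSS]. Descent along weakly correlated random directions appears in [CLS].

### 1.4 Notation

Throughout, $d\ge2$, $\epsilon\le1/2$, and $X,Z$ are independent standard Gaussian vectors. We put $W=X+iZ$. For a vector, matrix, tensor or multilinear form, $|\cdot|$ is the Euclidean norm of its entries. The product $S\cdot T$ is the sum of the entrywise products, without conjugation. We write $\|\cdot\|_2$ for the $L^2$ norm and $\|\cdot\|_{\rm op}$ for the operator norm.

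Let $H_n(x)=\mathbf E(x+iZ)^{\otimes n}$ and
$$T_n(f)=\mathbf E[f(X)H_n(X)]=\mathbf E[f(X)W^{\otimes n}].$$
Write $g^{\le n}$ and $g^{>n}$ for the parts of $g$ of Hermite degree at most $n$ and above $n$. We use the standard facts
$$\mathbf E[fg]=\sum_n\frac{T_n(f)\cdot T_n(g)}{n!},\qquad T_n(g)=\mathbf E\nabla^ng,\qquad \|B\cdot W^{\otimes n}\|_2^2\le2^nn!\,|B|^2. \tag{1}$$
The second holds for smooth $g$ whose derivatives grow polynomially. We also use hypercontractivity [O]. For $q\ge2$, the $L^q$ norm of a vector-valued polynomial of degree $k$ is at most $(q-1)^{k/2}$ times its $L^2$ norm, both in Gaussian space and on the cube.

An *oracle* for a complex function $f$ returns, at $x$, an independent random number of modulus at most 1 and mean $f(x)$. We count oracle calls and real arithmetic at unit cost, and treat Gaussian sampling and matrix diagonalization as exact.

A procedure has *cost* $K$ if it runs in time $d^{O(k)}K$ and succeeds with probability at least $1/K$. To *guess* is to choose uniformly from a finite list. A procedure *predicts $f$ at cost $K$* if it outputs a function $q$ with $|q|\le1$, computable without the oracle in time $d^{O(k)}K$, and success means $|\mathbf E[fq]|\ge1/K$.

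## 2 Finding polynomial features

Let $\mathcal H=\bigoplus_{\ell=1}^k(\mathbb C^d)^{\otimes\ell}$. We identify $v\in\mathcal H$ with the polynomial $v(w)=\sum_\ell v^{(\ell)}\cdot w^{\otimes\ell}$. Given $|f|\le1$, define symmetric multilinear forms on $\mathcal H$ by
$$\Lambda_j(v_1,\dots,v_j)=\mathbf E[f(X)\,v_1(W)\cdots v_j(W)].$$
Let $\mu_n(f)$ be the largest value of $|\Lambda_j(v_1,\dots,v_j)|$ over $0\le j\le n$ and unit vectors $v_1,\dots,v_j$. This section shows how to predict $f$ whenever $\mu_n(f)$ is not too small.

Put $b_j=(4kj)^{kj}$ and $b_0=1$. The form $\Lambda_j$ consists of $k^j$ blocks, each equal to some $T_s(f)$ with $s\le kj$. Hence (1) gives, for $c\in\{1,\sqrt2\}$,
$$|\Lambda_j|\le b_j,\qquad \|v_1(cW)\cdots v_j(cW)\|_2\le b_j|v_1|\cdots|v_j|. \tag{2}$$
Define $G(x)\in\mathcal H$ by
$$G^{(\ell)}(x)=2^{\ell/2}\,\mathbf E\big[f((x+Z)/\sqrt2)H_\ell(Z)\big].$$

**Lemma 1.** *For every $x$, $|G(x)|^2\le2^kk!$. For $j\ge1$,*
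$$\Lambda_j(v_1,\dots,v_j)=\mathbf E\big[(v_1\cdot G(X))\,v_2(\sqrt2W)\cdots v_j(\sqrt2W)\big].$$

*Proof.* The first claim is Parseval's identity in the variable $Z$. For the second, shifting the Gaussians gives
$$\mathbf E\Big[f\Big(\frac{X+Z}{\sqrt2}\Big)e^{a\cdot Z-|a|^2/2}e^{b\cdot X-|b|^2/2}\Big]=\mathbf E f\Big(X+\frac{a+b}{\sqrt2}\Big).$$
Differentiate $\ell$ times in $a$ and $s$ times in $b$, at zero. The result is $T_s(G^{(\ell)})=2^{-s/2}T_{\ell+s}(f)$. This is the claim when each $v_i$ is homogeneous, and the general case follows by linearity. ∎

**Lemma 2.** *Given $n\ge1$ and $\eta\in(0,1)$, at cost $(b_n/\eta)^{O(n)}$ we can find a subspace $V\subseteq\mathcal H$ of dimension $(b_n/\eta)^{O(1)}$ and symmetric forms $\widehat\Lambda_j$, $j\le n$, with the following properties. Here $\Pi$ is the orthogonal projection onto $V$.*

*(a) For all unit vectors, $|\Lambda_j(v_1,\dots,v_j)-\Lambda_j(\Pi v_1,\dots,\Pi v_j)|\le\eta$.*

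*(b) $\widehat\Lambda_j$ depends only on the projections of its arguments, and $|\widehat\Lambda_j-\Lambda_j(\Pi\cdot,\dots,\Pi\cdot)|\le\eta$.*

*Proof.* The Hermitian form $\mathcal Q(v)=\mathbf E|v\cdot G(X)|^2$ has trace at most $2^kk!\le b_n$. Two independent one-point estimates of $G(X)$ at the same $X$ give an unbiased estimate of its matrix, with second moment $d^{O(k)}b_n^{O(1)}$. Let $\tau=\eta^2/(3n^2b_n^2)$. By averaging, with probability $3/4$ we obtain a Hermitian matrix within $\tau$ of $\mathcal Q$ in operator norm.

Let $V$ be spanned by its eigenvectors with eigenvalue at least $2\tau$. Unit vectors in $V$ have $\mathcal Q\ge\tau$, so $\dim V\le b_n/\tau$. Unit vectors in $V^\perp$ have $\mathcal Q\le3\tau$. Replace the $v_i$ by $\Pi v_i$ one at a time. By symmetry, Lemma 1 and (2), each replacement changes the value by at most $b_n\sqrt{3\tau}=\eta/n$. This proves (a).

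For (b), estimate $\Lambda_j$ by a sample average on every tuple from an orthonormal basis of $V$. There are $(b_n/\eta)^{O(n)}$ tuples, and each sample has variance at most $b_n^2$. ∎

**Lemma 3.** *If $\mu_n(f)\ge2\eta$, we can predict $f$ at cost $(b_n/\eta)^{O(n)}$.*

*Proof.* Let $N=\dim V$. By Lemma 2(a), some tuple of $j\le n$ basis vectors has $|\Lambda_j(e_1,\dots,e_j)|\ge\beta:=\eta(N+1)^{-n}$. Guess it, and put $q_0(x,z)=\prod_l e_l(x+iz)$.

Let $B=2b_n^2/\beta$ and $q=q_0\mathbf 1\{|q_0|\le B\}/B$. By (2), the discarded part of $q_0$ has mean modulus at most $\beta/2$. Thus $|\mathbf E[f(X)q(X,Z)]|\ge\beta/2B$. Draw $z$ at random and output $q(\cdot,z)$. Its correlation with $f$ is at least $\beta/4B$ with probability at least $\beta/4B$. ∎

## 3 Learning at every degree

We first turn prediction into learning.

**Lemma 4.** *Let $\mathcal C$ be a class of $\pm1$-valued functions. Suppose we can predict, at cost $K$, every real function $r$ given by an oracle and satisfying $\mathbf E[rc]\ge\epsilon/2$ for some $c\in\mathcal C$. Then with probability $9/10$ we can reach error $\mathrm{opt}+\epsilon$ in time $d^{O(k)}\mathrm{poly}(K/\epsilon)$.*

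*Proof.* Let $\gamma=\min(1/K,\epsilon)$ and start with $h=0$. In each round, run the predictor $O(K\log(1/\gamma))$ times on $r=(f-h)/2$. The candidates are $-\operatorname{sign}h$ and the functions $\pm\operatorname{Re}q$, $\pm\operatorname{Im}q$ for all outputs $q$.

Estimate $\mathbf E[rs]$ within $\gamma/8$ for each candidate $s$. If some estimate is at least $3\gamma/8$, replace $h$ by $h+\gamma s/2$, clipped to $[-1,1]$. Otherwise output $\operatorname{sign}h$.

An update has $\mathbf E[(f-h)s]\ge\gamma/2$, so it lowers $\mathbf E(f-h)^2$ by at least $\gamma^2/4$. There are thus at most $4/\gamma^2$ updates, and a union bound controls the failures.

At the end every candidate has $\mathbf E[rs]<\gamma/2$. Hence $\mathbf E[(f-h)c]\le\epsilon$ for all $c\in\mathcal C$, and $\mathbf E[(f-h)\operatorname{sign}h]\ge-\epsilon$. Therefore
$$\mathbf E[f\operatorname{sign}h]\ge\mathbf E|h|-\epsilon\ge\mathbf E[hc]-\epsilon\ge\mathbf E[fc]-2\epsilon.\qquad∎$$

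The next observation makes the chain rule argument precise.

**Observation 1.** *Let $g=\psi(p_1,\dots,p_m)$, where each $p_a$ is real, of degree at most $k$ and variance at most 1. Suppose $\psi$ is smooth with bounded derivatives, and its partial derivatives of order $j\le n$ are at most $\lambda^j$ in modulus, where $\lambda\ge1$. Then, for $1\le s<n$,*
$$|\mathbf E[fg^{\le n}]|\le(n+1)(m\lambda)^nb_n\,\mu_n(f),\qquad \|g^{>n}\|_2\le\frac{s!\,(m\lambda)^sb_s}{(n-s)^{s/2}}.$$

*Proof.* For $s\le n$, the tensor $\nabla^sg(x)$ is a sum over partitions $\pi$ of $\{1,\dots,s\}$ and maps $a:\pi\to\{1,\dots,m\}$. There are at most $s!\,m^s$ terms, each of the form
$$\partial_a\psi\,\bigotimes_{B\in\pi}\nabla^{|B|}p_{a(B)}(x).$$
A term vanishes unless all blocks have size at most $k$.

Let $\Gamma_s(x)$ be the sum of the norms of the terms. By (1), $\mathbf E|\nabla^\ell p_a|^2\le k^\ell$. Hölder's inequality and hypercontractivity then give
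$$\|\Gamma_s\|_2\le s!\big(m\lambda\sqrt k\,(2s)^{k/2}\big)^s\le s!\,(m\lambda)^sb_s.$$
Since $T_s(f)$ is symmetric, its product with each term is a multiple of a value of $\Lambda_{|\pi|}$. So $|T_s(f)\cdot T_s(g)|\le\mu_n(f)\mathbf E\Gamma_s$, and (1) gives the first claim. The second follows from $\mathbf E|\nabla^sg|^2\ge(n-s)^s\|g^{>n}\|_2^2$, another consequence of (1). ∎

We need two known facts about a nonzero real polynomial $p$ of degree at most $k$. Carbery and Wright [CW] show that
$$\Pr[|p(X)|\le t\|p\|_2]=O(kt^{1/k}).$$
Kane [K] shows that, for $0\le\theta\le\pi/2$, the signs of $p(X)$ and $p(X\cos\theta+Z\sin\theta)$ differ with probability at most $k\theta/\pi$.

Write $c\in\mathcal C_{m,k}$ as $\Phi(\phi(x))$, where $\phi=(p_1,\dots,p_m)$, $\|p_a\|_2=1$, and $\Phi$ depends only on signs. For an independent standard Gaussian $Y\in\mathbb R^m$, the first fact gives
$$\mathbf E\,|\Phi(\phi(X)+\sigma Y)-c(X)|=O(mk\sigma^{1/k}). \tag{3}$$

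**Theorem 1.** *Under the Gaussian distribution, $\mathcal C_{m,k}$ can be learned with queries to error $\mathrm{opt}+\epsilon$, with probability $9/10$, in time $d^{O(k)}2^{\mathrm{poly}(mk/\epsilon)}$.*

*Proof.* Suppose $\mathbf E[rc]\ge\epsilon/2$. Kane's bound with $\theta=n^{-1/2}$ gives $(1-\cos^n\theta)\|c^{>n}\|_2^2\le2mk\theta/\pi$. So $\|c^{>n}\|_2\le\epsilon/8$ for some $n=O(m^2k^2/\epsilon^4)$.

Let $\psi(t)=\mathbf E\Phi(t+\sigma Y)$ and $g=\psi(\phi)$. By (3), $\|c-g\|_2\le\epsilon/8$ for some $\sigma=(\epsilon/mk)^{O(k)}$. Hence $\mathbf E[rg^{\le n}]\ge\epsilon/4$.

The derivatives of $\psi$ of order $j$ are at most $\sqrt{j!}\,\sigma^{-j}$, so Observation 1 applies with $\lambda=\sqrt n/\sigma$. It gives $\mu_n(r)\ge2^{-\mathrm{poly}(mk/\epsilon)}$. Lemmas 3 and 4 complete the proof. ∎

### 3.1 The Boolean cube

In this subsection only, $X$ is uniform on $\{\pm1\}^d$, and functions are extended multilinearly. The entry of $T_n(f)$ at distinct indices is the corresponding Fourier coefficient, and all other entries are zero.

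Let $W_l=2X_le^{i\varphi_l}$, where the angles are independent with density $(1+\cos\varphi)/2\pi$. Given $X$, the variable $W_l$ has mean $X_l$, and its higher powers have mean zero. So again $T_n(f)=\mathbf E[f(X)W^{\otimes n}]$. Each $W_l$ is uniform on the circle of radius 2. Hence $\|B\cdot W^{\otimes n}\|_2^2\le4^nn!|B|^2$, which is still enough for (2).

Put $G^{(\ell)}(x)=(\nabla^\ell f)(x/\sqrt2)$. If $Y$ has independent sign entries and mean $x/\sqrt2$, the entry of $G(x)$ indexed by a set $S$ is
$$\mathbf E\Big[f(Y)\prod_{l\in S}2(Y_l-x_l/\sqrt2)\Big].$$
Parseval's identity for $Y$ gives $|G|^2\le2^kk!$, and expanding $f$ gives $T_s(G^{(\ell)})=2^{-s/2}T_{\ell+s}(f)$. Thus Lemmas 1–4 hold with the same proofs, with the angles in place of $Z$. It remains to replace the chain rule.

**Observation 2.** *Let $p$ be real and multilinear, of degree at most $k$ and variance at most $\lambda^2$, where $\lambda\ge1$. For $n\ge1$ and $J=(n+1)^k$,*
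$$|\mathbf E[f\,(e^{ip})^{\le n}]|\le(4kJ\lambda)^{2kJ}\mu_n(f).$$

*Proof.* For a nonempty set $B$, let $x_B=\prod_{l\in B}x_l$ and
$$a_B(x)=\exp\big(i(-2)^{|B|}x_B\,\partial_Bp(x)\big)-1.$$
This is zero when $|B|>k$. Flipping the coordinates in a set $R$ multiplies $e^{ip}$ by $\prod_{\emptyset\ne B\subseteq R}(1+a_B)$. By inclusion and exclusion, the Fourier coefficient of $e^{ip}$ at $S$ is
$$(-2)^{-|S|}\,\mathbf E\Big[X_S\,e^{ip}\sum_{\mathcal F}\prod_{B\in\mathcal F}a_B\Big],$$
where $\mathcal F$ ranges over the families of nonempty sets of size at most $k$ whose union is $S$.

Fix $x$, $s\le n$, and one of the at most $2^J$ such families on the positions $1,\dots,s$. The product defines a tensor of order $s$. Its entries at repeated indices do not matter, since $T_s(f)$ vanishes there.

Call a position shared if it lies in two or more sets of $\mathcal F$. Fixing the indices at the shared positions leaves a tensor product of at most $n$ factors, each of order at most $k$. The signs $x_S$ can be absorbed into these factors. Now sum the norms of these products over one shared index at a time. Each such index occurs in at least two factors, so Cauchy–Schwarz bounds the total by $\prod_{B\in\mathcal F}2^{|B|}|\nabla^{|B|}p(x)|$.

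By Hölder's inequality and hypercontractivity, this has expectation at most $((4kJ)^{k/2}\lambda)^J$. Summing over $\mathcal F$ and $s$ gives the claim. ∎

The regularity lemma of [DSTW] says the following. For every threshold function of degree $k$ and every $\tau\in(0,1/4)$, there is a decision tree of depth $D=\tau^{-1}(k\log(1/\tau))^{O(k)}$ such that, at all but a $\tau$ fraction of the leaves by weight, the function is $\tau$-close to the sign of a regular polynomial of degree at most $k$. Regular means that no variable has more than a $\tau$ fraction of the total influence. By the invariance principle [MOO], the distribution function of such a polynomial changes by $O(k(k\tau)^{1/8k})$ when signs are replaced by Gaussians.

**Corollary 1.** *Under the uniform distribution on the cube, $\mathcal C_{1,k}$ can be learned with queries to error $\mathrm{opt}+\epsilon$, with probability $9/10$, in time $d^{O(k)}\exp((k/\epsilon)^{O(k^2)})$.*

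*Proof.* Suppose $\mathbf E[rc]\ge\epsilon/2$, and take the tree for $c$. Normalize each leaf polynomial $p_{\rm leaf}$ in $L^2$, and use the constant 1 at exceptional leaves. Let $\psi$ be the sign function, set to zero outside an interval of length $O(1/\epsilon)$, and convolved with $N(0,\sigma^2)$. Let $g=\psi(p_{\rm leaf})$ on each leaf. By [CW] and invariance, $\|c-g\|_2\le\epsilon/8$ for suitable $\sigma,\tau=(\epsilon/k)^{O(k)}$.

Since $\psi$ is $1/\sigma$-Lipschitz, $g$ has total influence at most $D+k/\sigma^2$. So $\|g^{>n}\|_2\le\epsilon/8$ for some $n=(k/\epsilon)^{O(k)}$, and $\mathbf E[rg^{\le n}]\ge\epsilon/4$.

The indicator of a leaf is an average of signed parities. Each of them equals $e^{i\ell}$ for an affine $\ell$ of variance at most $3D$. By Fourier inversion, $g$ is therefore a sum of at most $2^D$ mixtures of phases $e^{i(\ell+\omega p_{\rm leaf})}$, with weight $O(\epsilon^{-1}e^{-\sigma^2\omega^2/2})\,d\omega$ on $\omega$. Integrating Observation 2 gives $\mu_n(r)\ge\exp(-(k/\epsilon)^{O(k^2)})$. Now apply Lemmas 3 and 4. ∎

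## 4 Descent on the phase

We return to the Gaussian and fix $k=2$. We identify a real quadratic $p(x)=\xi\cdot x+x^\top Ax$, with $A$ symmetric, with the vector $(\xi,A)\in\mathcal H$. The parameter $L$ always exceeds a large absolute constant. A procedure is *cheap* if its cost is $e^{\mathrm{poly}(L)}$.

**Lemma 5.** *Let $T$ be a symmetric complex $j$-linear form with $|T|\le1$. Suppose $|T(v,\dots,v)|\ge s^{-j}$ for a unit vector $v$, where $j,s\ge1$. Let $w=T(g_1,\dots,g_{j-1},\cdot)$ for independent standard complex Gaussian vectors $g_l$. Then with probability at least $e^{-O(js^2)}$,*
$$|w\cdot v|>\frac{|w|}{2s\sqrt j}.$$

*Proof.* First give each $g_l$ mean $sv$, and write $\mathbf E'$ and $\Pr'$ for this law. Let $a_l$ be the norm of $T$ after $l$ of its arguments are set to $v$. By orthogonality,
$$\mathbf E'|w|^2=\sum_{l=0}^{j-1}\binom{j-1}ls^{2l}a_l^2,\qquad \mathbf E'|w\cdot v|^2=\sum_{l=0}^{j-1}\binom{j-1}ls^{2l}a_{l+1}^2.$$
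Call the second quantity $\beta$. Its last term shows that $\beta\ge s^{-2}$. Since $\binom{j-1}l\le j\binom{j-1}{l-1}$ for $l\ge1$, we get $\mathbf E'|w|^2\le1+js^2\beta\le2js^2\beta$.

So the event $\mathcal E$ in the lemma carries at least half of $\beta$. Hypercontractivity gives $\mathbf E'|w\cdot v|^4\le9^j\beta^2$, and Cauchy–Schwarz then gives $\Pr'[\mathcal E]\ge9^{-j}/4$. The likelihood ratio of the shift has second moment $e^{2(j-1)s^2}$. Hence $\Pr[\mathcal E]\ge\Pr'[\mathcal E]^2e^{-2js^2}$. ∎

The next lemma supplies the direction of descent.

**Lemma 6.** *Suppose $|\mathbf E[fe^{ip}]|\ge e^{-L}$, $L\le|p|\le4L$ and $\|A\|_{\rm op}\le L^{-7}$. A cheap procedure finds a real $u\in\mathcal H$ with $|u|\le1$ and $u\cdot p\ge L^{-7}|p|$.*

*Proof.* Define
$$v=\big(i(I-2iA)^{-1}\xi,\ iA(I-2iA)^{-1}\big).$$
Then $|v|\le|p|$ and $|v-ip|\le2L^{-7}|p|$. Work in an eigenbasis of $A$, with eigenvalues $a_l$. A Gaussian integral in each coordinate gives $\mathbf E\,e^{v(x+iZ)}=\kappa e^{ip(x)}$, where
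$$|\kappa|=\prod_l(1+4a_l^2)^{1/4}\exp\frac{\xi_l^2}{2(1+4a_l^2)}\ \ge\ e^{|p|^2/4}.$$
Consequently $|\mathbf E[f(X)e^{v(W)}]|\ge e^{L^2/4-L}\ge3$.

Next we bound the terms of the exponential series. For complex scalars $\beta,B$ with $|B|\le1/4$,
$$\mathbf E\big|e^{\beta W_l+BW_l^2}\big|\le(1-4|B|^2)^{-1/2}e^{|\beta|^2}\le e^{4|B|^2+|\beta|^2}.$$
Also $e^{2|z|}\le\sum_t|e^{tz}|$, where $t$ ranges over $\pm3,\pm3i$. It follows that $\mathbf Ee^{2|v(W)|}\le4e^{36|v|^2}$, and so
$$|\Lambda_j(v,\dots,v)|/j!\le2^{-j}\cdot4e^{576L^2}.$$

Let $n=\lceil1000L^2\rceil$. The terms with $j>n$ contribute at most 1 to the series, and so does the term $j=0$. Hence some $1\le j\le n$ has $|\Lambda_j(v,\dots,v)|\ge2^{-j}$. Guess this $j$. At the unit vector $v/|v|$, the form has modulus at least $(8L)^{-j}$.

Run Lemma 2 with $\eta=(8L)^{-n}/4$. The form $\widehat\Lambda_j$ has norm at most $2(8n)^{2j}$, and modulus at least $(8L)^{-j}/2$ at $v/|v|$. After normalization, Lemma 5 applies with $s=2048Ln^2=O(L^5)$. The Gaussian vectors need only be drawn in $V$.

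With probability $e^{-\mathrm{poly}(L)}$ we obtain $w\ne0$ with $|w\cdot v|=\Omega(L^{-6})|w||v|$. Since $v$ is close to $ip$, this gives $|w\cdot p|\ge2L^{-7}|w||p|$. Guess $u$ among $\pm\operatorname{Re}w/|w|$ and $\pm\operatorname{Im}w/|w|$. ∎

### 4.1 Algorithm and analysis

The algorithm is shown in Figure 1. Its subroutines LINEAR and MATRIX are described in Lemmas 7 and 8.

> **PHASE**$(f)$
>
> - Let $y_0(h)$ be the output of LINEAR on $f_h(z)=f\big(\frac{h+z}{\sqrt2}\big)\overline{f\big(\frac{h-z}{\sqrt2}\big)}$.
> - Let $y(h)=\frac1{2\sqrt2}\Big(y_0\big(\frac{h'+h}{\sqrt2}\big)-y_0\big(\frac{h'-h}{\sqrt2}\big)\Big)$, for a fresh Gaussian $h'$.
> - Run MATRIX on $y$, and let $A_0$ be the symmetric part of its output.
> - Run LINEAR on $f_1(x)=f(x)e^{ix^\top A_0x}$ to obtain $\zeta$.
> - Run Lemma 3 on $f_2(x)=f_1(x)e^{i\zeta\cdot x}$ to obtain $q$.
> - Output $q(x)e^{i(\zeta\cdot x+x^\top A_0x)}$.

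*Figure 1: Predicting a function that correlates with a quadratic phase.*

Each subroutine takes $\mathrm{poly}(L)$ cheap steps and guesses when to stop. In each step it guesses a power of two $\hat\rho\in[\rho/2,\rho]$, where $\rho\le e^L$ measures the current error. Running times add and success probabilities multiply, so each subroutine is cheap. We analyze a run in which all guesses and steps succeed.

**Lemma 7 (LINEAR).** *Suppose $|\mathbf E[fe^{ip}]|\ge e^{-L/2}$, $|\xi|\le e^L$ and $|A|\le L$. A cheap procedure finds $\zeta$ with $|\xi-\zeta|\le L^{10}$.*

*Proof.* Start with $\zeta=0$. Let $\delta=\xi-\zeta$, and suppose $\rho=|\delta|>L^{10}$. Choose $\theta\in(0,\pi/4)$ with $\sin\theta=L/2\hat\rho$, and put $x_\pm=x\cos\theta\pm z\sin\theta$. Two calls to the oracle for $f$ give an oracle for
$$F(x,z)=f(x_+)\overline{f(x_-)}\,e^{i\zeta\cdot(x_+-x_-)}.$$
Consider the quadratic on $\mathbb R^{2d}$
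$$p'(x,z)=2\sin\theta\ \delta\cdot z+4\sin\theta\cos\theta\ x^\top Az.$$
With $g=fe^{ip}$, we have $\mathbf E[Fe^{ip'}]=\mathbf E[g(X_+)\overline{g(X_-)}]$. The vectors $X_\pm$ have correlation $\cos2\theta\ge0$. So the Hermite expansion shows that this expectation is at least $|\mathbf Eg|^2\ge e^{-L}$.

The linear part of $p'$ has norm $L\rho/\hat\rho\in[L,2L]$, and its quadratic part has norm at most $3L^{-8}$. Thus Lemma 6 applies to $F$. Let $u'$ be the block of its output that corresponds to linear terms in $z$. Then
$$(L/\hat\rho)\,u'\cdot\delta\ge L^{-6}\rho/\hat\rho-3L^{-8},$$
so $u'\cdot\delta\ge L^{-7}\rho/2$. Adding $\frac12L^{-7}\hat\rho\,u'$ to $\zeta$ multiplies $\rho^2$ by at most $1-L^{-14}/8$. Hence $O(L^{15})$ steps suffice. ∎

The second subroutine solves a regression problem in which almost every answer may be wrong.

**Lemma 8 (MATRIX).** *Let $y:\mathbb R^d\to\mathbb R^d$ be a randomized map that can be evaluated in time $d^{O(1)}e^{\mathrm{poly}(L)}$. Suppose that*
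$$\Pr[|y(X)-MX|\le L]\ge e^{-L/2}$$
*for a matrix with $|M|\le e^L$. A cheap procedure finds $M_0$ such that $|M-M_0|\le e^{2L}$, and $M-M_0$ is the sum of a matrix of rank at most $L^{40}$ and a matrix of norm at most $2L^{11}$.*

*Proof.* Let $S$ be the event in the hypothesis, and let $\Sigma=\mathbf E[XX^\top\mid S]$ have eigenvalues $\sigma_l$. The law of $X$ given $S$ has relative entropy at most $L$ from the Gaussian. Gaussians maximize entropy for a given second moment matrix, so
$$\sum_l(\sigma_l-1-\ln\sigma_l)\le2L.$$
Thus every eigenvalue is at most $5L$, and at most $11L$ of them are below $1/2$. Let $Q$ project onto the eigenvectors with $\sigma_l\ge1/2$, let $Q^\perp=I-Q$, and put $\Sigma'=Q/2+\Sigma Q^\perp$. Then $\Sigma\preceq10L\Sigma'$. These matrices appear only in the analysis.

The procedure maintains $M_0$, initially 0, and an orthogonal projection $P$, initially $I$. Define
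$$D=P(M-M_0),\qquad e(x)=P(y(x)-M_0x),$$
$$\rho^2=\operatorname{tr}(D\Sigma'D^\top),\qquad \kappa=\|D\Sigma^{1/2}\|_{\rm op}.$$
We can evaluate $e$, and on $S$ we have $|e(X)-DX|\le L$. We will take $O(L^{39})$ steps, each moving $M_0$ by at most $e^L$, so $|M-M_0|\le e^{2L}$ throughout. While $\rho>L^{11}$, guess which of the following cases holds.

*Case 1: $\kappa\ge L^{-9}\rho$.* Draw $e=e(X)$ and replace $P$ by $P-ee^\top/|e|^2$. To analyze this, let $a$ be a top unit eigenvector of $D\Sigma D^\top$. Then
$$\mathbf E[(a\cdot e)^2\mid S]\ge(\kappa-L)^2\ge\kappa^2/4,$$
$$\mathbf E[|e|^2\mid S]\le(\sqrt{10L}\,\rho+L)^2\le16L^{19}\kappa^2.$$
So the event $(a\cdot e)^2>|e|^2/(128L^{19})$ contributes at least $\kappa^2/8\ge1$ to the first expectation. Since $\mathbf E[|e|^4\mid S]\le e^{O(L)}$, Cauchy–Schwarz shows that this event has probability at least $e^{-O(L)}$. When it occurs, $\rho^2$ drops by
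$$\frac{e^\top D\Sigma'D^\top e}{|e|^2}\ge\frac{\kappa^2(a\cdot e)^2}{10L|e|^2}\ge\frac{\rho^2}{1280L^{38}}.$$

*Case 2: $\kappa<L^{-9}\rho$.* Let $t=|D\Sigma^{1/2}Q^\perp|$. The rank bound on $Q^\perp$ gives $t\le\sqrt{11L}\,\kappa\le L^{-8}\rho$. Since $\rho^2=|DQ|^2/2+t^2$ and $Q\preceq2\Sigma$,
$$\rho\le|DQ|\le\sqrt2\rho,\qquad\|DQ\|_{\rm op}\le\sqrt2\kappa.$$
Let $\tau=2L/\hat\rho$, and define
$$F(x,z)=\mathbf E\exp(-i\tau\,z\cdot e(x)),\qquad p'(x,z)=\tau\,z^\top DQx.$$
The expectation is over the randomness of $y$, so one evaluation of $y$ gives an oracle for $F$.

We check the hypotheses of Lemma 6. The norm of $p'$ is $\tau|DQ|/\sqrt2\in[L,4L]$, and its matrix has operator norm at most $3L^{-8}$. Integrating over $z$ first gives a nonnegative integrand. We may therefore restrict to $S$ and use Jensen's inequality:
$$\mathbf E[Fe^{ip'}]=\mathbf E\exp\Big(-\frac{\tau^2}2|e(X)-DQX|^2\Big)\ge\Pr[S]\exp\Big(-\frac{\tau^2(t+L)^2}2\Big).$$
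This is at least $e^{-L}$, because $\tau(t+L)\le1$.

Let $u$ be the output of Lemma 6. Form $U=(u_{zx}+u_{xz}^\top)/\sqrt2$ from the off-diagonal blocks of its quadratic part. Then $|U|\le1$ and $U\cdot DQ\ge L^{-7}|DQ|$. Hence
$$U\cdot D\Sigma'\ge\tfrac12L^{-7}\rho-t\ge\tfrac14L^{-7}\rho.$$
Add $\eta U$ to $M_0$, with $\eta=\frac12L^{-7}\hat\rho$. The new value of $\rho^2$ is at most
$$\rho^2-2\eta\,U\cdot D\Sigma'+\eta^2/2\le(1-L^{-14}/16)\rho^2.$$

In either case $\rho^2$ shrinks by a factor $1-\Omega(L^{-38})$. So $\rho\le L^{11}$ after $O(L^{39})$ steps, and then $|DQ|\le2L^{11}$. Finally,
$$M-M_0-DQ=(I-P)(M-M_0)+DQ^\perp$$
has rank $O(L^{39})+11L\le L^{40}$. ∎

The following observation will remove the low-rank remainder. It will also convert threshold functions into phases.

**Observation 3.** *Let $|f|,|\psi|\le1$, and let $\phi:\mathbb R^d\to\mathbb R^m$ satisfy $\mathbf E|\phi|^2\le m$. Suppose $|\mathbf E[f\psi(\phi)]|\ge\alpha$ and $\mathbf E|\psi(\phi+\sigma Y)-\psi(\phi)|\le\alpha/4$, where $\sigma\le1$ and $Y$ is an independent standard Gaussian. Put $a=\sqrt{8m/\alpha}$ and $\beta=\frac\alpha2(\sigma/a)^{m+1}$. Then some $\omega$ with $|\omega|\le1/\beta$ has $|\mathbf E[fe^{i\omega\cdot\phi}]|\ge\beta$.*

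*Proof.* Set $\psi$ to zero outside $[-a,a]^m$ and convolve it with $N(0,\sigma^2I)$. This changes the correlation by at most $\alpha/4+2m/a^2=\alpha/2$. By Fourier inversion the new function is $\int e^{i\omega\cdot t}\nu(\omega)\,d\omega$, where $|\nu(\omega)|\le(a/\pi)^me^{-\sigma^2|\omega|^2/2}$. Thus
$$\int(1+|\omega|)\,|\nu(\omega)|\,d\omega\le(a/\sigma)^{m+1}.$$
So some $\omega$ has $1\ge|\mathbf E[fe^{i\omega\cdot\phi}]|\ge\beta(1+|\omega|)$. ∎

We can now combine the subroutines.

**Theorem 2.** *Suppose $|\mathbf E[fe^{ip}]|\ge e^{-L}$ for a real quadratic with $|p|\le e^L$. Then PHASE predicts $f$ at cost $e^{\mathrm{poly}(L)}$.*

*Proof.* The vectors $(X\pm Z)/\sqrt2$ are independent, so
$$\mathbf E\big[f_X(Z)\,e^{i(2AX+\sqrt2\xi)\cdot Z}\big]=|\mathbf E[fe^{ip}]|^2\ge e^{-2L}.$$
With probability at least $e^{-2L}/2$ over $X$, the expectation over $Z$ has modulus at least $e^{-2L}/2$. By Markov's inequality, $|2AX+\sqrt2\xi|>e^{3L}$ with probability at most $4e^{-4L}$. Lemma 7, with parameter $6L$, therefore gives
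$$|y_0(X)-2AX-\sqrt2\xi|\le(6L)^{10}$$
with probability $e^{-\mathrm{poly}(L)}$.

The two evaluations of $y_0$ in $y(X)$ are independent, and $\xi$ cancels between them. So Lemma 8 applies with $M=A$ and some parameter $L_1=\mathrm{poly}(L)$. Taking symmetric parts gives $A-A_0=A_1+A_2$, where
$$\operatorname{rank}A_1\le2L_1^{40},\qquad|A_1|\le e^{3L_1},\qquad|A_2|\le2L_1^{11}.$$

We next replace $A_1$, if it is nonzero, by a linear phase. This step is only in the analysis. Let $\phi(x)$ list the coordinates of $x$ along the $m$ eigenvectors of $A_1$ with nonzero eigenvalues, and write $e^{ix^\top A_1x}=\psi(\phi(x))$. For $\sigma\le1$,
$$\mathbf E|\psi(\phi+\sigma Y)-\psi(\phi)|\le3\sigma m|A_1|.$$
So Observation 3 applies to $fe^{i(p-x^\top A_1x)}$, with $\alpha=e^{-L}$ and $\sigma=e^{-\mathrm{poly}(L)}$. For some $L_2=\mathrm{poly}(L)$ with $L_2\ge2L_1^{11}$, it gives a vector $\xi'$ such that
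$$|\xi'|\le e^{L_2},\qquad\big|\mathbf E\big[f_1(X)e^{i(\xi'\cdot X+X^\top A_2X)}\big]\big|\ge e^{-L_2/2}.$$

Lemma 7, with parameter $L_2$, now finds $\zeta$ with $|\xi'-\zeta|\le L_2^{10}$. Thus $f_2$ has correlation at least $e^{-L_2/2}$ with $g=e^{ip_2}$, where $p_2=(\xi'-\zeta,A_2)$ has standard deviation at most $\lambda=2L_2^{10}$.

Apply Observation 1 to $g$, with $\psi(t)=e^{i\lambda t}$, $s=\lceil L_2\rceil$ and $n=s+\lceil128\lambda s^3\rceil^2$. Since $s!\,b_s\le(64s^3)^s$, its second bound gives $\|g^{>n}\|_2\le2^{-s}\le e^{-L_2/2}/2$. Its first bound then gives $\mu_n(f_2)\ge e^{-\mathrm{poly}(L)}$. As $n=\mathrm{poly}(L)$, Lemma 3 predicts $f_2$ cheaply. The output of PHASE has the same correlation with $f$ as $q$ has with $f_2$. ∎

**Corollary 2.** *Under the Gaussian distribution, $\mathcal C_{m,2}$ can be learned with queries to error $\mathrm{opt}+\epsilon$, with probability $9/10$, in time $d^{O(1)}2^{\mathrm{poly}(m,\log(1/\epsilon))}$.*

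*Proof.* Suppose $\mathbf E[rc]\ge\epsilon/2$, where $c=\Phi(p_1,\dots,p_m)$. By (3), Observation 3 applies with $\sigma=\Theta(\epsilon^2/m^2)$. Let $p$ be $\sum_a\omega_ap_a$ without its constant term. Then $|p|^2\le\operatorname{Var}p\le m|\omega|^2$. So the hypothesis of Theorem 2 holds for $r$ with $L=O(m\log(m/\epsilon))$, and Lemma 4 completes the proof. ∎

### 4.2 Conclusions

With queries, the exponent of the dimension in agnostically learning a polynomial threshold function depends only on the degree. Such a function may involve every direction, but its correlation with the labels is captured by a number of polynomial features that does not depend on $d$.

The exponents in our bounds are large, and we have not tried to reduce them. We do not know whether quadratic threshold functions can be learned in time $\mathrm{poly}(d/\epsilon)$.

We also do not know whether Corollary 2 extends to higher degree. Lemma 8 removes a low-rank error with one fixed projection. For a cubic, the subspace to be removed varies with the query point, and our potential argument no longer applies.
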